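# Wavelet Networks for Functions of Mixed Smoothness: The Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines the best convergence exponent, in the number $n$ of hidden nodes, of a network formed from the lattice translates of one fixed function at one dyadic scale. The targets are supported in the unit cube of $\mathbf R^d$, $d\ge3$, and have mixed smoothness $s>1/2$. The worst-case error is measured in $L^2(\mathbf R^d)$. No integrable scaling function does better than $n^{-s/d}$. We construct an orthonormal scaling function, belonging to $L^p$ for every $p>1$, that achieves $n^{-\gamma}$ on a suitable lattice. Here $\gamma$ is the smaller of $s/2$ and the positive root of $2\gamma(d\gamma-s)=(d-1)(s-\gamma)$. This exponent stays bounded away from zero as $d\to\infty$, although the constants depend on $d$. No square integrable activation function on any fixed lattice achieves $o(n^{-\gamma})$.**

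## I. Introduction

A rate of convergence is said to suffer from the curse of dimensionality when its exponent tends to zero as the number $d$ of inputs grows. The usual way to avoid this is to assume bounded mixed derivatives and to use basis functions with many different aspect ratios.

The wavelet network of Zhang, Walter, Miao, and Lee [1] is more rigid. Its hidden nodes are translates of one orthonormal scaling function, all dilated by the same factor $2^M$ in every direction. Theorem 2 of [1] gives rates that do not depend on $d$. However, these rates are expressed in the scale $2^M$, whereas the network has about $n=2^{Md}$ nodes, and the required smoothness grows with $d$. The proof in [1, Appendix A] passes through a product of one-dimensional Sobolev weights, which is the weight that defines mixed smoothness. This raises the question of whether the same architecture can have a dimension-independent exponent *in the number of nodes* when the mixed smoothness $s$ is fixed.

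Earlier work suggests that it cannot. The theory of stationary shift-invariant spaces [2], [3] gives order $s$ in the mesh size on the Sobolev space $H^s(\mathbf R^d)$, which amounts to $n^{-s/d}$. Standard isotropic wavelet bases are known to be inefficient for anisotropic smoothness [4], [5], and hyperbolic wavelets [6] are used instead. Closest to the present work, Byrenheid, Kämmerer, Ullrich, and Volkmer [7] proved that recovery of periodic functions from a rank-1 lattice has order $n^{-s/2}$, up to logarithms. There the lattice and the reconstruction are redesigned for each $n$.

Our results differ from these in three respects. First, one orthonormal scaling function, merely dilated, achieves an exponent bounded below independently of $d$. Second, we find the optimal exponent exactly, with no logarithmic gap. For $s>(d-1)/(d-2)$ it is smaller than $s/2$, because two widely separated scales make conflicting demands on the same function. Third, we show that integrability of the scaling function, which the regularity assumptions of [1] imply, forces the curse, and that $L^p$ integrability for all $p>1$ does not.

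Section II fixes notation. Section III describes the network and the new scaling function, Section IV states their properties, and Section V is a summary. The proofs are in the appendices.

## II. Mixed Smoothness and Lattices

Throughout, $d\ge3$, $s>1/2$, $Q=[-1/2,1/2]^d$, and $n=2^{Md}$ with $M\ge0$. (In [1], $n$ denotes $2^M$.) Logarithms are to base 2, and boxes have sides parallel to the axes. Positive constants $c,C$ may depend on $d$, $s$, the lattice, and other fixed parameters, but not on $M$ or the target function.

### A. The Function Class

Let $\hat f(\omega)=\int f(x)e^{-2\pi i x\cdot\omega}dx$ and $r(\omega)=\prod_i\max(1,|\omega_i|)$. Note that

$$r(\omega+\omega')\le2^dr(\omega)r(\omega').\tag{1}$$

The target class is

$$\mathcal F_s=\Big\{f:\ \operatorname{supp}f\subset Q,\ \int|\hat f|^2r^{2s}\le1\Big\}.$$

For integer $s$, this bounds in $L^2$ the derivatives of order at most $s$ in each variable. Since $s>1/2$, every $f\in\mathcal F_s$ is continuous and satisfies $\|\hat f\|_1\le C$. We allow complex values. Restricting to real targets changes only constants.

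### B. Lattices

Let $\Lambda$ be a lattice of covolume one, let $\Gamma$ be its dual, and put $\Gamma_M=2^M\Gamma$. We call $\Gamma$ *admissible* if, for some $\kappa>0$,

$$\prod_i|l_i|\ge\kappa\qquad(l\in\Gamma\setminus\{0\}).\tag{2}$$

The corresponding bound for $\Gamma_M$ is $\kappa n$. For an example, embed the ring of integers of a totally real field of degree $d$ in $\mathbf R^d$ and rescale. The use of such lattices for mixed smoothness goes back to Frolov [8].

## III. Wavelet Networks

### A. Network Structure

Given $\varphi\in L^2(\mathbf R^d)$, a network at scale $M$ is a finite sum

$$g=\sum_{\lambda\in\Lambda}c_\lambda\varphi_{M,\lambda},\qquad\varphi_{M,\lambda}(x)=n^{1/2}\varphi(2^Mx-\lambda).\tag{3}$$

This is the network of [1], preceded by a fixed linear change of inputs that takes $\Lambda$ to $\mathbf Z^d$. Its worst-case error is

$$E_M=\sup_{f\in\mathcal F_s}\ \inf_g\|f-g\|_{L^2(\mathbf R^d)}.$$

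Let $V_M$ be the closed span of the $\varphi_{M,\lambda}$. We call $\varphi$ an *orthonormal scaling function* if its $\Lambda$-translates are orthonormal and the spaces $V_M$, $M\in\mathbf Z$, form a multiresolution analysis (MRA). That is, they are nested, with dense union and trivial intersection.

### B. Construction of the Scaling Function

We take $\hat\varphi$ to be the indicator of a set containing one frequency from each coset of an admissible $\Gamma$. Indicator spectra are familiar from wavelet sets [9], and keeping the most important frequency of each coset is the principle behind optimal ideal filters [10]. What is new is the order of importance, which must serve all scales at once.

Fix $1<b<d$. For $m\in\mathbf Z$ and $\nu\in\{0,1,2,\dots\}^d$, define

$$B(m,\nu)=\prod_i[-2^{\nu_i-m},2^{\nu_i-m}],\qquad\operatorname{cost}(m,\nu)=|\nu|-bm,$$

where $|\nu|=\sum_i\nu_i$. Boxes with different labels are regarded as different. Order them by increasing cost, breaking ties lexicographically in $\nu$. Dilation by 2 replaces $m$ by $m-1$ and therefore preserves the order.

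A box of cost at most $t$ satisfies

$$m\ge-t/b,\qquad|\nu|\le t+bm,\qquad|B(m,\nu)|\le2^{d+t-(d-b)m}.\tag{4}$$

These boxes therefore have finite total volume. By the Borel–Cantelli lemma, almost every coset of $\Gamma$ meets only finitely many of them, for every $t$.

Rank the points of such a coset by the first box that contains them, and then by increasing Euclidean norm. Ties occur only on a null set, and we ignore null sets from now on. Let $\Omega_j$ be the set of points ranked $j$th in their coset, and put

$$\Omega=\Omega_1,\qquad\hat\varphi=1_\Omega.\tag{5}$$

Each $\Omega_j$ is a symmetric fundamental domain for $\Gamma$. Hence $\varphi$ is real, even, bounded, and continuous, its translates are orthonormal, and $\varphi(\lambda)=\delta_{\lambda,0}$. The space $V_M$ consists of the $L^2$ functions with spectrum in $2^M\Omega$.

By dilation invariance, $2^M\Omega$ is the set of points ranked first in their coset of $\Gamma_M$. A point $\xi$ that is first in $\xi+\Gamma$ is also first in the subset $\xi+2\Gamma$. Thus $\Omega\subset2\Omega$, and the spaces are nested. Their intersection is trivial because $|2^M\Omega|\to0$ as $M\to-\infty$. Density is proved in Appendix A.

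### C. Nodes and Weights

We use only the nodes centered in $Q$, of which there are $(1+o(1))n$. This order cannot be reduced. Orthonormality implies $|\hat\varphi|\le1$, and so $|\langle f,\varphi_{M,\lambda}\rangle|\le n^{-1/2}\|\hat f\|_1$. Consequently, approximating a fixed nonzero $f\in\mathcal F_s$ to within $\|f\|_2/2$ at scale $M$ takes at least $c_fn$ nodes.

The weights may simply be samples of $f$:

$$I_Mf(x)=\sum_{\lambda\in\Lambda\cap2^MQ}f(2^{-M}\lambda)\,\varphi(2^Mx-\lambda).\tag{6}$$

For scattered training data $(x_i,y_i)$, $1\le i\le N$, we use the rule [1, (16)]:

$$f_{M,N}=\sum_{\lambda\in\Lambda\cap2^MQ}\Big(\frac1N\sum_{i=1}^Ny_i\overline{\varphi_{M,\lambda}(x_i)}\Big)\varphi_{M,\lambda}.\tag{7}$$

## IV. Properties of the Network

### A. The Optimal Exponent

Let $\gamma_0$ be the positive root of

$$2\gamma_0(d\gamma_0-s)=(d-1)(s-\gamma_0),\qquad\text{and put}\quad\gamma=\min(s/2,\gamma_0).\tag{8}$$

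The left side of the equation is smaller than the right side at $s/d$, and also at the positive solution of $2t^2+t=s$. Hence $\gamma>s/d$, and in every dimension

$$\gamma\ge\min\Big(\frac s2,\ \frac{\sqrt{1+8s}-1}{4}\Big).$$

For example, $\gamma=1/2$ when $s=1$, and $\gamma>1$ when $s=3$. With ten inputs, as in the experiments of [1], and $s=3$, we have $\gamma\approx1.09$ and $s/d=0.3$.

**Theorem 1:** *Let $\Gamma$ be admissible and let $b=(d-1)\gamma/(s-\gamma)$. The function $\varphi$ of (5) is an orthonormal scaling function and belongs to $L^p(\mathbf R^d)$ for every $p>1$. For all $f\in\mathcal F_s$ and $M\ge0$,*

$$\|f-I_Mf\|_2\le Cn^{-\gamma}.\tag{9}$$

*Moreover, $\|f-I_Mf\|_\infty\le C_tn^{-t}$ whenever $0<t<\gamma(1-\frac1{2s})$.*

The next theorem shows that (9) cannot be improved, even if orthonormality and nestedness are dropped and any number of translates is allowed.

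**Theorem 2:** *For every lattice $\Lambda$ there is a $c>0$ such that every $\varphi\in L^2(\mathbf R^d)$ satisfies*

$$\limsup_{M\to\infty}n^\gamma E_M\ge c.$$

*If $s\le(d-1)/(d-2)$, which is the case $\gamma=s/2$, the same holds with $\liminf$.*

Theorem 1 departs from common practice in two ways: the scaling function is not integrable, and the grid is not aligned with the axes. Both are necessary.

**Theorem 3:** *Let $\varphi\in L^2(\mathbf R^d)$, and suppose that either*

*(i) $\Gamma$ has a nonzero vector on a coordinate axis, as when $\Lambda=\mathbf Z^d$, or*

*(ii) $\varphi\in L^1$ and $\int\varphi\ne0$.*

*Then $\liminf_{M\to\infty}n^{s/d}E_M>0$.*

An integrable orthonormal scaling function has $|\int\varphi|=1$. Thus (ii) covers the Daubechies and Lemarié–Meyer networks and all their regular non-separable variants, on any lattice.

### B. Learning from Noisy Data

**Corollary:** *Let the $x_i$ be i.i.d. and uniform on $Q$, and let $y_i=f(x_i)+w_i$. Assume that the $w_i$ are i.i.d., independent of the inputs, with mean zero and finite variance $v>0$. With the scaling function of Theorem 1 and $n\asymp N^{1/(2\gamma+1)}$,*

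$$\sup_{f\in\mathcal F_s}\mathbb E\|f-f_{M,N}\|_2^2\le CN^{-2\gamma/(2\gamma+1)}.$$

*For an integrable orthonormal scaling function, the left side is at least $cN^{-2s/(2s+d)}$ for every choice of $M$.*

To see this, note that each weight in (7) is an unbiased estimate of $\langle f,\varphi_{M,\lambda}\rangle$, with variance at most $(\|f\|_\infty^2+v)/N$. The mean of $f_{M,N}$ is the orthogonal projection of $f$ onto a space containing $I_Mf$. The risk is therefore at most $C(n^{-2\gamma}+n/N)$.

Conversely, each variance is at least $vN^{-1}\int_Q|\varphi_{M,\lambda}|^2$, and for large $M$ these sum to at least $cn/N$. Theorem 3 then gives the lower bound $c(n^{-2s/d}+n/N)$. The finitely many remaining values of $M$ have positive worst-case bias.

### C. Relation to Hyperbolic Wavelets and Lattice Sampling

If $\varphi$ may change with $M$, the rate $n^{-s/2}$ is easy to obtain. By (1) and (2), no two points of $\{r\le c\sqrt n\}$ differ by an element of $\Gamma_M$, so this set extends to a fundamental domain. The gap between $\gamma$ and $s/2$ is thus exactly the price of keeping one activation function for all scales.

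Hyperbolic wavelets [6] achieve $n^{-s}$ up to logarithms, and by Theorem 2 the architecture (3) cannot match them. In lattice sampling, the loss due to aliasing is reduced by using several lattices or shifts [11], [12]. The following is a counterpart for isotropic multiresolution analyses.

**Theorem 4:** *Let $\Gamma$ be admissible and let $0<t<s$. There is a dyadic MRA whose space $V_0$ has an orthonormal basis consisting of the $\Lambda$-translates of finitely many functions $\varphi_1,\dots,\varphi_J$, such that $\operatorname{dist}_{L^2}(f,V_M)\le Cn^{-t}$ for all $f\in\mathcal F_s$.*

Unlike Theorem 1, this concerns the whole space $V_M$, which has $Jn$ nodes per unit volume. We do not claim that it can be truncated to $O(n)$ nodes. It can still be used for learning. Its projection kernel is $k_M(x-y)$ with $\|k_M\|_2^2=Jn$. Under the assumptions of the corollary, the estimator $N^{-1}\sum_iy_ik_M(x-x_i)$ with $n\asymp N^{1/(2t+1)}$ therefore has risk $O(N^{-2t/(2t+1)})$.

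## V. Summary

For targets supported in a cube, with mixed smoothness $s>1/2$ and $d\ge3$, the best $L^2(\mathbf R^d)$ exponent that a wavelet network can maintain over all scales is the number $\gamma$ in (8). It is attained by an orthonormal, interpolating scaling function, while integrable scaling functions cannot exceed $s/d$.

The results are asymptotic. We have not controlled the dependence of the constants on $d$ or tested the network numerically. It would be of interest to find the exact exponent for a prescribed number $J>1$ of scaling functions.

## Appendix A

Here we prove the rates in Theorem 1. Put

$$a=\frac{b}{d+b-1},\qquad q=\frac{d-1}{b-1}.$$

With the chosen $b$, we have $a=\gamma/s$ and $q=(d-1)(s-\gamma)/(d\gamma-s)$. Since $s/d<\gamma\le\min(s/2,\gamma_0)$,

$$1<b\le d-1,\qquad a\le1/2,\qquad q>1,\qquad q\ge2\gamma.\tag{A1}$$

**Lemma 1:** *Let $X$ be a coset of $\Gamma_M$. A box of volume $V$ contains at most $1+V/(\kappa n)$ points of $X$. At most $C$ points of $X$ have $r\le n^{3/4}$, and the sum of $r^{-2s}$ over the other points is at most $Cn^{-s}$.*

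*Proof:* By (2), a box of volume less than $\kappa n$ contains at most one point of $X$. Slicing a general box gives the first statement.

For the second, we may assume $n>1$. Round each $\log_n\max(1,|\omega_i|)$ up to a multiple of $1/(4d)$. This covers $\{r\le n^{3/4}\}$ by a bounded number of boxes of volume at most $2^dn$.

Finally, $\{r\le2^j\}$ is covered by $C(j+1)^d$ dyadic boxes of volume at most $4^d2^j$. The remaining sum is therefore at most

$$C\sum_{2^j>n^{3/4}}(j+1)^d(1+2^j/n)2^{-2sj}\le Cn^{-3s/2}(1+\log n)^d\le Cn^{-s}.\qquad\blacksquare$$

The next lemma uses the compact support of $f$. It prevents $\hat f$ from concentrating on a small part of a unit cube.

**Lemma 2:** *For $f\in\mathcal F_s$, $\ \sum_{z\in\mathbf Z^d}r(z)^{2s}\sup_{z+Q}|\hat f|^2\le C$.*

*Proof:* Take $h\in C_c^\infty$ equal to 1 on $Q$, so that $\hat f=\hat f*\hat h$. By (1) and the rapid decay of $\hat h$,

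$$r(z)^s\sup_{z+Q}|\hat f|\le C\int r(\omega)^s|\hat f(\omega)|(1+|z-\omega|)^{-d-1}d\omega.$$

Square, apply the Cauchy–Schwarz inequality, and sum over $z$. ∎

The main estimate bounds the part of each unit cube that the spectrum misses.

**Lemma 3:** *For $z\in\mathbf Z^d$, the measure $\ell(z)=|(z+Q)\setminus2^M\Omega|$ is at most $Cr(z)^{2s}n^{-2\gamma}$.*

*Proof:* We may assume that $n$ is large. Let $\mu$ be the smallest nonnegative integer vector with $z+Q\subset B(0,\mu)$, and put

$$\rho=|\mu|,\qquad\theta=\log(\kappa n/2^d),\qquad L=\theta-2\rho.$$

Then $2^\rho\le3^dr(z)$. If $\rho\ge a\theta$, the claim follows from $\ell(z)\le1$ and $sa=\gamma$. Assume therefore that $\rho<a\theta$, so that $L>0$.

Suppose that $\omega\in z+Q$ is not first in its coset. Then some $\omega+l$, with $l\in\Gamma_M\setminus\{0\}$, lies in a box $B(m,\nu)$ of cost at most $\rho$. Keeping $m$ fixed, take $\nu$ to be the smallest vector for which the box contains $\omega+l$. Call the pairs $(m,\nu)$ arising in this way *active*. Since $|l_i|\le2\cdot2^{\max(\nu_i-m,\mu_i)}$, every active pair satisfies

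$$|\nu|\le\rho+bm,\qquad\sum_i\max(\nu_i-m,\mu_i)\ge\theta.\tag{A2}$$

*Step 1: Active pairs have $m\ge1$.* Suppose that $m=-k\le0$. Then $\rho\ge bk\ge k$, and hence $\sum_i(\mu_i-k)_+\le\rho-k$. Also $\max(\nu_i+k,\mu_i)\le k+\nu_i+(\mu_i-k)_+$. Thus (A1) and (A2) give

$$\theta\le dk+(\rho-bk)+(\rho-k)\le2\rho+(d-1-b)\rho/b=\rho/a,$$

a contradiction.

*Step 2: A lower bound for $m$.* Put $S=\sum_i(\nu_i-m)_+$. By (A2),

$$S\ge\theta-\rho=L+\rho>0,\tag{A3}$$

so $\nu_j>m$ for some $j$. Then

$$0\le\sum_{i\ne j}\min(\nu_i,m)=|\nu|-S-m\le u,\qquad u:=(b-1)m-L.\tag{A4}$$

*Step 3: The loss due to one active pair.* The relevant vectors $l$ lie in the box $B(m,\nu)-(z+Q)$, whose volume is at most $3^d2^S$. By Lemma 1 and (A3), there are at most $C2^{S+\rho-\theta}$ of them. For each one,

$$|(z+Q)\cap(B(m,\nu)-l)|\le\prod_i\min(1,2^{\nu_i-m+1})\le2^{d+|\nu|-dm-S}.$$

The loss due to the pair is therefore at most

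$$C2^{\rho-\theta+|\nu|-dm}\le C2^{-L-(d-b)m}=C2^{-qL-(q-1)u}.\tag{A5}$$

*Step 4: For each $m$, at most $C(u+1)^d$ pairs are active.* First let $u<m$. By (A4), $\nu_i\le u$ for $i\ne j$. Then $S=\nu_j-m$, so $m+L+\rho\le\nu_j\le\rho+bm$. This interval has length $u$, and the count follows.

If $u\ge m$, it suffices to prove the bound $Cm^d$. When $bm\ge\frac18\log n$, this follows from $|\nu|\le\rho+bm\le Cm$. Otherwise $r(\omega+l)\le2^{|\nu|}\le Cn^{5/8}$, and so $r(z+l)\le n^{3/4}$. By Lemma 1, only a bounded number of vectors $l$ can occur.

For each such $l$, the coordinate $\omega_i+l_i$ ranges over an interval of length one. If this interval meets $[-1,1]$, the minimal $\nu_i$ is at most $m+1$. If it does not, $\nu_i$ takes at most two values. This gives the bound $Cm^d$.

*Step 5: Summation.* As $m$ varies, $u$ runs through nonnegative terms of an arithmetic progression with step $b-1$. Since $q>1$, Steps 3 and 4 give $\ell(z)\le C2^{-qL}$. Since $q\ge2\gamma$ and $2\gamma\le s$,

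$$\ell(z)\le C2^{-2\gamma L}\le Cr(z)^{4\gamma}n^{-2\gamma}\le Cr(z)^{2s}n^{-2\gamma}.\qquad\blacksquare$$

We can now prove (9). Let $U=\mathbf R^d\setminus2^M\Omega$. Lemmas 2 and 3 give

$$\int_U|\hat f|^2\le\sum_z\ell(z)\sup_{z+Q}|\hat f|^2\le Cn^{-2\gamma}.\tag{A6}$$

Because $f$ vanishes outside $Q$, the sum (6) may be extended over all of $\Lambda$. By Poisson summation,

$$\widehat{I_Mf}(\omega)=1_{2^M\Omega}(\omega)\sum_{l\in\Gamma_M}\hat f(\omega+l).\tag{A7}$$

Split the terms with $l\ne0$ according to whether $r(\omega+l)\le n^{3/4}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\Big|\sum_{l\ne0}\hat f(\omega+l)\Big|^2\le C\sum_{l\ne0}|\hat f(\omega+l)|^2+Cn^{-s}\sum_{l\ne0}|\hat f(\omega+l)|^2r(\omega+l)^{2s}.$$

The nonzero $\Gamma_M$-translates of $2^M\Omega$ tile $U$. Integrating over $2^M\Omega$ and using (A6), we obtain

$$\|f-I_Mf\|_2^2\le C\int_U|\hat f|^2+Cn^{-s}\le Cn^{-2\gamma}.$$

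In particular, the closure of $\bigcup V_M$ contains every smooth function supported in $Q$. It is invariant under dyadic dilations, so it equals $L^2$. Thus $\varphi$ is an orthonormal scaling function.

For the uniform rate, (A7) and Lemma 2 give

$$\|f-I_Mf\|_\infty\le2\int_U|\hat f|\le C\Big(\sum_z\ell(z)^2r(z)^{-2s}\Big)^{1/2}.$$

By Lemma 3, $\ell(z)^2\le\ell(z)^{t/\gamma}\le Cr(z)^{2st/\gamma}n^{-2t}$. The resulting series converges when $2s(1-t/\gamma)>1$, which is the stated condition.

## Appendix B

We complete Theorem 1 by showing that $\varphi\in L^p$ for $p>1$. We use the theorem of M. Riesz in the following form: for $1<p<\infty$, the indicator of a half-space is a Fourier multiplier on $L^p(\mathbf R^d)$, with norm depending only on $p$. Indicators of boxes and convex polytopes are then multipliers as well.

**Lemma 4:** *If $R$ is a box of volume less than $\kappa$ and $1<p<\infty$, then $1_{R+\Gamma}$ is an $L^p$ multiplier whose norm is bounded independently of $R$.*

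*Proof:* Translating a multiplier does not change its norm, so let $R=\prod_i[-h_i,h_i]$. Let $F_h\ge0$ be the Fejér kernel, with $\hat F_h(\xi)=(1-|\xi|/h)_+$. Put

$$\eta(x)=\prod_i(2F_{2h_i}-F_{h_i})(x_i),\qquad\eta^*(x)=\prod_i(2F_{2h_i}+F_{h_i})(x_i).$$

Then $\hat\eta=1$ on $R$, $|\eta|\le\eta^*$, and $\int\eta^*=3^d$. The spectrum of $\eta^*$ lies in $2R$, which meets $\Gamma$ only at 0 by (2). Poisson summation gives $\sum_\lambda|\eta(x-\lambda)|\le3^d$.

By Schur's test, the maps $c\mapsto\sum c_\lambda\eta(\cdot-\lambda)$ from $\ell^p(\Lambda)$ to $L^p$, and $G\mapsto(\eta*G)|_\Lambda$ from $L^p$ to $\ell^p(\Lambda)$, have norm at most $3^d$. Inserting the multiplier $1_R$ between them gives a uniformly bounded convolution on $\ell^p(\Lambda)$ with symbol $1_{R+\Gamma}$. Apply it on each coset $x+\Lambda$ and integrate in $x$. ∎

Fix one of the boxes $B(m,\nu)$ that meets every coset of $\Gamma$, and let $t_0$ be its cost. Only boxes of cost at most $t_0$ affect $\Omega$. For large $K$, let $\mathcal B_K$ consist of those with $m\le K$. Let $\Omega^{(K)}$ and $\varphi^{(K)}$ be constructed using only $\mathcal B_K$.

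By (4) and $d-b\ge1$, the family $\mathcal B_K$ has at most $CK^{d+1}$ members, and the omitted boxes have total volume at most $C2^{-K/2}$. The two constructions agree on every coset that misses the omitted boxes. Hence

$$\|\varphi-\varphi^{(K)}\|_2\le C2^{-K/4}.\tag{B1}$$

Let $B^\flat$ be the set of $\xi\in B$ having the least norm in $(\xi+\Gamma)\cap B$. Writing $\prec$ for the order on $\mathcal B_K$, we have

$$1_{\Omega^{(K)}}=\sum_{B\in\mathcal B_K}1_{B^\flat}\prod_{B'\prec B}(1-1_{B'+\Gamma}).\tag{B2}$$

To estimate the products, we group the boxes. For $2^k\le m<2^{k+1}$, the vectors $(\nu_i-m)_i$ lie in a cube of side $C2^k$, and their coordinate sums are at most $t_0-2^k$. Divide this cube into a bounded number of cubes of side $2^k/(2d)$, and group the boxes accordingly. All boxes of one group lie in a single box of volume at most $2^{d+t_0-2^{k-1}}$. For $k\ge k_0$, say, this volume is less than $\kappa$, so the $\Gamma$-translates of that box are disjoint. There are $O(\log K)$ groups.

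Cut along the hyperplanes $\xi_i=\pm2^j$, $|j|\le CK$. Any union of members of one group then becomes a disjoint union of at most $CK^d$ boxes. By Lemma 4, the factors in (B2) belonging to one group have a product of multiplier norm at most $CK^d$.

There remain the boxes with $m<2^{k_0}$, which form a fixed finite family. Each is a finite union of boxes of volume less than $\kappa$, so they contribute a bounded factor.

Finally, $B^\flat=B$ when $|B|<\kappa$, and in the finitely many other cases $B^\flat$ is a finite union of bounded convex polytopes. The inverse transforms of the $1_{B^\flat}$ are therefore bounded in $L^p$. It follows that, for each $1<p<\infty$,

$$\|\varphi^{(K)}\|_p\le CK^{d+1}(CK^d)^{C\log K}\le2^{C_p\log^2K}.\tag{B3}$$

Given $1<p<2$, apply Hölder's inequality between (B1) and the bound (B3) for an exponent in $(1,p)$. This gives

$$\|\varphi^{(K+1)}-\varphi^{(K)}\|_p\le2^{C\log^2K-cK},$$

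which is summable. Thus $\varphi\in L^p$. Since $\varphi$ is bounded, the conclusion extends to all $p>1$.

## Appendix C

In this appendix we prove Theorems 2 and 3. The lattice and $\varphi\in L^2$ are now arbitrary. For $l\in\Gamma\setminus\{0\}$, let

$$D_l=\{\xi:\ |\hat\varphi(\xi+l)|\ge|\hat\varphi(\xi)|\}.$$

These sets do not depend on the scale, and for every $\xi$,

$$\xi\in D_l\quad\text{or}\quad\xi+l\in D_{-l}.\tag{C1}$$

**Lemma 5:** *There are $M_0$ and $C$, independent of $\varphi$, $l$, and $z\in\mathbf R^d$, such that for $M\ge M_0$ the fraction of the cube $2^{-M}(z+Q)$ lying in $D_l$ is at most $Cr(z)^{2s}E_M^2$.*

*Proof:* Fix a smooth $\chi$ supported in $Q$ with $|\hat\chi|\ge1$ on $Q$. A narrow nonnegative bump of integral 2 will do. Choose $M_0$ so that $|\hat\chi|\le1/2$ on $Q+2^Ml$ for all $M\ge M_0$ and all $l\in\Gamma\setminus\{0\}$.

Let $\hat f=\hat\chi(\cdot-z)$. By (1), $f/(Cr(z)^s)\in\mathcal F_s$. For any network $g$ at scale $M$, we have $\hat g(2^M\xi)=\tau(\xi)\hat\varphi(\xi)$ with $\tau$ periodic under $\Gamma$. Put $e=\hat f-\hat g$. If $\omega\in z+Q$ and $2^{-M}\omega\in D_l$, then

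$$1-|e(\omega)|\le|\hat g(\omega)|\le|\hat g(\omega+2^Ml)|\le\tfrac12+|e(\omega+2^Ml)|.$$

Hence $|e(\omega)|^2+|e(\omega+2^Ml)|^2\ge1/8$. Integration shows that the fraction is at most $16\|f-g\|_2^2$. Now take the infimum over $g$. ∎

We also use Minkowski's theorem: a closed centered box of volume $2^dn$ contains a nonzero point of $\Gamma_M$.

*One scale.* This part adapts the aliasing argument of [7]. Lemma 5 and (C1) give

$$1\le C\big(r(z)^{2s}+r(z+2^Ml)^{2s}\big)E_M^2.\tag{C2}$$

Choose $l\ne0$ so that the first two coordinates of $2^Ml$ have modulus at most $\sqrt n$ and the others have modulus at most 1. With $z=(-2^Ml_1,0,\dots,0)$, both values of $r$ in (C2) are at most $\sqrt n$. Thus $E_M\ge cn^{-s/2}$ for all $M\ge M_0$. This proves Theorem 2 when $\gamma=s/2$.

*Two scales.* Choose instead $l\ne0$ with $|2^Ml_1|\le4^{d-1}n$ and $|2^Ml_i|\le1/4$ for $i\ge2$. For an integer $\Delta\ge1$, consider the tube

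$$T=\{\xi:\ |\xi_1|\le2^{-M-1},\ \ |\xi_i+l_i|\le2^{-M-\Delta-1}\ \ (i\ge2)\}.$$

It lies in $2^{-M}Q$ and occupies a fraction $2^{-(d-1)\Delta}$ of that cube. By Lemma 5 with $z=0$, the fraction of $T$ in $D_l$ is at most $C2^{(d-1)\Delta}E_M^2$.

The translate $T+l$ lies along the first axis. It is a union of $2^\Delta$ cubes $2^{-M-\Delta}(z+Q)$ with $z=(z_1,0,\dots,0)$ and $|z_1|\le Cn2^\Delta$. Apply Lemma 5 to each of them, with $-l$ and scale $M+\Delta$. Then (C1) gives

$$1\le C\Big(2^{(d-1)\Delta}E_M^2+(n2^\Delta)^{2s}E_{M+\Delta}^2\Big).\tag{C3}$$

Write $\epsilon_M=2^{Md\gamma_0}E_M$ and take $\Delta=\lceil2\gamma_0dM/(d-1)\rceil$. The first term in parentheses is at most $C\epsilon_M^2$. The second equals

$$2^{2[(s-\gamma_0)dM-(d\gamma_0-s)\Delta]}\,\epsilon_{M+\Delta}^2,$$

and the bracket is nonpositive by (8). Hence $\max(\epsilon_M,\epsilon_{M+\Delta})\ge c$ for every large $M$. This completes the proof of Theorem 2.

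*Proof of Theorem 3.* In case (i), apply (C2) with $z=0$ and a fixed $l$ on an axis. Since $r(2^Ml)\le C2^M$, we obtain $E_M\ge c2^{-Ms}=cn^{-s/d}$.

Now assume that (ii) holds and (i) does not, and suppose that $2^{Ms}E_M\to0$ along a subsequence. Fix $\xi$ on the first axis and $l\in\Gamma\setminus\{0\}$. Since $r(2^M\xi)=O(2^M)$, Lemma 5 shows that the fraction of $\xi+2^{-M}Q$ in $D_l$ tends to zero along the subsequence. Because $\hat\varphi$ is continuous, this forces $|\hat\varphi(\xi)|\ge|\hat\varphi(\xi+l)|$. In particular,

$$|\hat\varphi(-l_1,0,\dots,0)|\ge|\hat\varphi(0,l_2,\dots,l_d)|.\tag{C4}$$

Minkowski's theorem supplies nonzero lattice vectors with $(l_2,\dots,l_d)\to0$. None lies on the axis, so discreteness implies $|l_1|\to\infty$. The left side of (C4) then tends to zero by the Riemann–Lebesgue lemma, while the right side tends to $|\int\varphi|>0$. This is a contradiction.

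## Appendix D

We prove Theorem 4. Choose $b$ with $\max(1,dt/s)<b<d$. Let $\hat\varphi_j=1_{\Omega_j}$ and $W=\Omega_1\cup\dots\cup\Omega_J$, where $J$ is fixed below. The translates of the $\varphi_j$ form an orthonormal basis for the functions with spectrum in $W$. Passing to a subset of a coset cannot increase the rank of a point, so $W\subset2W$. The spaces are therefore nested, and their intersection is trivial as before.

Let $z\in\mathbf Z^d$ satisfy $r(z)\le n^{t/s}$, and define $\rho$ as in Lemma 3. For some fixed $\delta>0$ and all large $n$, we have $\rho d/b\le(1-\delta)\log n$. By (4), every box of cost at most $\rho$ satisfies

$$\sum_i(\nu_i-m)\le\rho-(d-b)m\le\rho d/b\le(1-\delta)\log n.$$

Also by (4), we can choose a constant $A$ so that those boxes with $m>A\log n$ have total volume at most $Cn^{-2s}$.

For the other boxes, $|\nu_i-m|\le C\log n$. Round each $\nu_i-m$ up to a multiple of $(\delta/d)\log n$. This covers all of them by a bounded number of boxes of volume at most $2^dn$. By Lemma 1, they contain fewer than $J$ points of any coset of $\Gamma_M$, for some $J$ independent of $M$ and $z$.

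If $\omega\in z+Q$ is not among the first $J$ points of its coset, that coset must therefore meet a box of cost at most $\rho$ with $m>A\log n$. For large $n$, the cube $z+Q$ contains at most one point of each coset. Hence $|(z+Q)\setminus2^MW|\le Cn^{-2s}$.

It follows that $|(z+Q)\setminus2^MW|\le Cr(z)^{2s}n^{-2t}$ for all $z$, the case $r(z)>n^{t/s}$ being trivial. Lemma 2 now gives

$$\operatorname{dist}_{L^2}(f,V_M)^2=\int_{\mathbf R^d\setminus2^MW}|\hat f|^2\le Cn^{-2t}.$$

Density follows as in Appendix A, and the projection kernel is given by $\hat k_M=1_{2^MW}$.
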